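# Exact Concentration Margins for Chance-Constrained Optimization under a Poincaré Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract:** A chance constraint can be enforced by keeping the mean of the constraint function a fixed margin below zero. We determine how small this margin can be when only a Poincaré constant of the uncertainty and a Lipschitz constant of the constraint are known. With both constants equal to one, the largest possible probability of deviating from the mean by $t$ or more is exactly $1/\cosh^2t$ for $t\ge1/\sqrt2$. This formula is false for $0<t\le0.58$. We obtain the Gromov–Milman inequality in the form $4e^{-2t}$ for all $t>0$, with the optimal rate and the optimal prefactor at that rate. We also find the exact one-sided margin for every tolerance, and a formula for the worst-case expectation of any continuous loss that grows at an exponential rate below $2$.

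*Keywords:* Chance-Constrained Optimization, Concentration of Measure, Poincaré Inequality, Spectral Gap, Optimal Constants, Extremal Distributions

## 1. INTRODUCTION

In a chance-constrained program (Prékopa (1995)), a decision may violate an uncertain constraint with a small prescribed probability. Because this probability is hard to compute, the constraint is usually replaced by a simpler sufficient condition. Soudjani and Majumdar (2018) require the expected constraint value to lie below zero by a margin taken from a concentration inequality. Any slack in that inequality excludes decisions that are safe, so they work to improve its constants.

Their Theorem 16 concerns distributions with a Poincaré constant $C$. For a $\rho$-Lipschitz function $f$ and $X=(f-\mathbb Ef)/(\rho\sqrt C)$, it states that

$$\mathbb P(|X|>t)\le6.8\,e^{-\sqrt2\,t}.\tag{1}$$

In this paper, we find how far (1) can be improved. Under the same hypothesis we prove

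$$\mathbb P(|X|\ge t)\le\frac1{\cosh^2t}\quad\Big(t\ge\frac1{\sqrt2}\Big),\qquad \mathbb E\cosh(\lambda X)\le\frac{4+\lambda^2}{4-\lambda^2}\quad(0<\lambda<2).$$

For each such $t$ and $\lambda$ we give a distribution that attains equality. We also solve the one-sided problem, which gives the smallest safe margin for a chance constraint.

Exponential concentration under a Poincaré inequality goes back to Gromov and Milman (1983). Aida and Stroock (1994) proved $\mathbb Ee^X\le1.7202$. Bobkov and Ledoux (1997) proved $\mathbb Ee^{\lambda X}\le(2+\lambda)/(2-\lambda)$ for $0\le\lambda<2$, and the critical rate $2$ is known to be optimal. The best tail bound around the mean that we know is $3e^{-2t}$ for one tail, hence $6e^{-2t}$ for both. To our knowledge it is due to Bobkov (1999). It follows from the Aida–Stroock constant by testing the Poincaré inequality on $e^{\min(X,t)}$. Our numerical gain over it is moderate, but it reaches the exact answer.

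Hyperbolic functions already appear in Friedman and Tillich (2000). They show that two sets of probabilities $a,b$ at distance $d>0$ in a compact manifold satisfy $\cosh^2(d/\sqrt C)\le(1-a)(1-b)/(ab)$. That inequality trades one tail against the other and does not locate the mean. Optimal deviations from the mean have been studied for fixed spaces, such as the sphere and Gauss space (Dzindzalieta (2012); Aubrun et al. (2024)). Here the space and the measure vary too.

The obstacle is that the Poincaré inequality centers each test function at its own mean, whereas only the mean of $X$ is known. We overcome it by adding a corrector that centers the test function at no cost.

Section 2 states the extremal problem and constructs candidate distributions, one of which serves as a running example. Section 3 derives the two-sided and one-sided margins. Section 4 treats exponential moments and general losses. Section 5 compares the margins on a linear control problem.

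## 2. PRELIMINARIES: MARGINS AND EXTREMAL LAWS

Let $\delta$ be a random element of a metric space. For a tolerance $\epsilon\in(0,1)$ and a margin $r$, consider

$$\mathrm{CCP}:\begin{cases}\min\limits_{x\in\mathcal X}J(x)\\ \text{s.t. }\mathbb P(g(x,\delta)\le0)\ge1-\epsilon,\end{cases}\qquad \mathrm{ECP}(r):\begin{cases}\min\limits_{x\in\mathcal X}J(x)\\ \text{s.t. }\mathbb Eg(x,\delta)+r\le0.\end{cases}$$

**Assumption 1.** There are constants $C,\rho>0$ such that each $g(x,\cdot)$ is $\rho$-Lipschitz, and every Lipschitz $f$ is square integrable and satisfies

$$\mathsf{Var}f(\delta)\le C\,\mathbb E|\nabla f|^2(\delta),\qquad|\nabla f|(y):=\limsup_{y'\to y}\frac{|f(y')-f(y)|}{d(y',y)}.\tag{2}$$

**Definition 2.** Let $\mathcal P$ be the class of laws on $\mathbb R$ with finite variance such that $\mathsf{Var}\,u(X)\le\mathbb Eu'(X)^2$ for all Lipschitz $u\in C^1$. Let $\mathcal P_0$ be the subclass with mean zero. We identify random variables with their laws and set

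$$h(t):=\sup_{X\in\mathcal P_0}\mathbb P(|X|\ge t),\qquad m(\epsilon):=\sup\{t:\ \mathbb P(X\ge t)\ge\epsilon\text{ for some }X\in\mathcal P_0\}.$$

Under (2), the chain rule gives $(f-\mathbb Ef)/(\rho\sqrt C)\in\mathcal P_0$ for every $\rho$-Lipschitz $f$. Upper bounds over $\mathcal P_0$ therefore apply in every dimension.

Call a law in $\mathcal P_0$ *regular* if it has a smooth positive density, and write

$$Q(u,v):=\mathbb E\,[u'(X)v'(X)-u(X)v(X)].$$

**Lemma 3.** Let $X\in\mathcal P_0$ and let $Z$ be an independent standard Gaussian. Then $X_\eta=\sqrt{1-\eta^2}\,X+\eta Z$ is regular for $0<\eta<1$. For every regular law,

$$Q(u,u)\ge-(\mathbb Eu)^2\tag{3}$$

whenever $u$ is locally Lipschitz and $u,u'$ are square integrable.

*Proof.* The product property of variance and the Gaussian Poincaré inequality give $\mathsf{Var}\,u(X_\eta)\le[(1-\eta^2)+\eta^2]\,\mathbb Eu'(X_\eta)^2$. Convolution gives the density. Inequality (3) restates Definition 2, and it extends to the stated functions by truncation and mollification because the law has a density. ∎

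Our lower bounds use the following construction. Let $I$ be a closed interval with endpoints $z\in\mathbb R$ and $q\in[-\infty,\infty]$, $q\neq z$. Let $\varphi$ be continuous and piecewise $C^1$ on $I$, with $\varphi(z)=0$ and with $\varphi'$ locally bounded below by positive constants. Put

$$w(y)=\exp\Big(-\int_z^y\frac{\varphi}{\varphi'}\Big),\qquad p=\frac w{\varphi'},\qquad\nu=p(y)\mathbf 1_I(y)\,dy+\frac{w(q)}{|\varphi(q)|}\,\Delta_q,\tag{4}$$

where $\Delta_q$ is the unit mass at $q$. If $q$ is infinite, we omit the atom and require $w(y)\to0$ as $y\to q$ and $\int_Ip<\infty$. We call $\nu$ the *block* generated by $\varphi$ with *node* $z$.

**Lemma 4.** For every locally Lipschitz $u$ with $u(z)=0$,

$$\int u^2\,d\nu\le\int_Iu'^2p\,dy,\qquad\text{with equality for }u=\varphi.\tag{5}$$

Consequently, a probability measure that is a non-negative combination of $\Delta_z$ and finitely many blocks with the same node $z$ belongs to $\mathcal P$. It also satisfies (2) on $\mathbb R$ with $C=1$.

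*Proof.* By reflection assume $q>z$. Since $w'=-\varphi p$, we have $\int_{[y,q]}\varphi\,d\nu=w(y)$. The Cauchy–Schwarz inequality gives $u(y)^2\le\varphi(y)\int_z^yu'^2/\varphi'$, with equality for $u=\varphi$. Integrating against $\nu$ and exchanging the integrals proves (5). The remaining claims follow from $\mathsf{Var}\,u\le\mathbb E(u-u(z))^2$. ∎

This use of Cauchy–Schwarz is the classical one for Hardy inequalities and spectral gaps on the line (Muckenhoupt (1972); Chen and Wang (1997)).

**Example 5.** Take $\varphi=\sinh$, $z=0$ and $q=\pm t$, so that $w=\operatorname{sech}$ and $p=\operatorname{sech}^2$. The normalized sum of the two blocks is

$$\mu_t=\frac{\tanh t}2\operatorname{sech}^2(y)\,\mathbf 1_{|y|<t}\,dy+\frac{\operatorname{sech}^2t}2\,(\Delta_{-t}+\Delta_t).$$

This law lies in $\mathcal P_0$, so $h(t)\ge\operatorname{sech}^2t$ for all $t>0$.

## 3. FROM SPECTRAL GAP TO EXACT MARGINS

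### 3.1 Two-sided deviations

**Theorem 6.** For every $t>0$,

$$\operatorname{sech}^2t\le h(t)\le\operatorname{sech}^2t+\big(\max\{1-2t^2,0\}\big)^2\tanh^2t.\tag{6}$$

In particular, for $t\ge1/\sqrt2$ we have $h(t)=\operatorname{sech}^2t$, and $\mu_t$ attains this value.

*Proof.* Example 5 gives the lower bound. The upper bound is continuous in $t$, and $\mathbb P(|X|\ge t)\le\liminf_{\eta\to0}\mathbb P(|X_\eta|\ge s)$ for $s<t$. We may therefore assume that $X$ is regular.

Put $a=\mathbb P(|X|\ge t)$ and $a_+=\mathbb P(X\ge t)$. Let $S$ equal $\sinh$ on $[-t,t]$, extended continuously by constants. Then

$$Q(S,S)=(1-a)-a\sinh^2t=1-a\cosh^2t.\tag{7}$$

Replacing $X$ by $-X$ if necessary, assume $\mathbb ES\le0$. Define the corrector

$$\psi(y)=\begin{cases}t/\sinh t,&y<-t,\\ \ell(y)\cosh y-y\sinh y,&|y|\le t,\\ y/\sinh t,&y>t,\end{cases}\qquad\ell(y)=\ln\frac{\cosh y}{\cosh t}+t\coth t.$$

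The pieces agree at $\pm t$, so $\psi$ is Lipschitz. On $(-t,t)$ it is even, with $\psi'=\ell\sinh y-y\cosh y$. Hence, on this interval,

$$S'\psi'-S\psi=-y,\qquad\psi'^2-\psi^2=y^2-\ell^2.\tag{8}$$

On $(0,t]$, the function $\ell(y)-y\coth y$ has derivative $(y-\tanh y)/\sinh^2y\ge0$ and vanishes at $t$. Thus $\ell(y)\le y\coth y$ there, which gives $\psi'\le0$ on $(0,t)$ and $\ell(0)\le1$. It follows that $\psi\ge t/\sinh t>0$ everywhere, and in particular $\ell(0)=\psi(0)>0$. Since $(\ell^2-y^2)'=2\psi'/\cosh y$, we also get

$$\frac{t^2}{\sinh^2t}\le\ell(y)^2-y^2\le1,\qquad|y|\le t.\tag{9}$$

The expression $S'\psi'-S\psi$ equals $-y$ for $y>t$, and equals $t\le-y$ for $y<-t$. Together with (8), this yields

$$Q(S,\psi)\le-\mathbb EX=0.$$

By (8), (9) and the two outer formulas, $\psi'^2-\psi^2\le(\mathbf 1_{y>t}-t^2)/\sinh^2t$ almost everywhere. Now take $b=-\mathbb ES/\mathbb E\psi\ge0$. The function $S+b\psi$ has mean zero, so (3) gives

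$$0\le Q(S+b\psi,S+b\psi)\le1-a\cosh^2t+b^2\,\frac{a_+-t^2}{\sinh^2t}.$$

If $a_+\le t^2$, we conclude that $a\le\operatorname{sech}^2t$. Otherwise,

$$0\ge\mathbb ES\ge(2a_+-1)\sinh t>(2t^2-1)\sinh t.$$

This forces $2t^2<1$. In that case (3) and (7) give $a\cosh^2t-1\le(\mathbb ES)^2\le(1-2t^2)^2\sinh^2t$, which is (6). ∎

**Corollary 7.** Under (2), every $\rho$-Lipschitz $f$ satisfies

$$\mathbb P(|f-\mathbb Ef|\ge t)\le4\exp\Big(-\frac{2t}{\rho\sqrt C}\Big),\qquad t>0.$$

The rate $2$ cannot be increased for any prefactor, and at this rate the prefactor $4$ cannot be decreased.

*Proof.* Normalize $\rho\sqrt C=1$. The claim is trivial for $t\le\ln2$. For $t\ge1/\sqrt2$, use $\operatorname{sech}^2t\le4e^{-2t}$. Between these values, (6) is at most $0.64+0.002$, whereas $4e^{-2t}>0.97$. Optimality follows from Example 5 and $e^{2t}\operatorname{sech}^2t\to4$. ∎

Using the strict event $|X|>t$, as in (1), gives no improvement, as the laws $\mu_s$ with $s\downarrow t$ show. Some restriction on $t$ is necessary for the closed formula, because at small deviations an asymmetric law beats $\mu_t$.

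**Example 8.** Fix $0<t\le0.58$ and let $\varphi_b=S+b\psi$. For small $b>0$, this function has positive slope on $(-t,\infty)$ and a single zero $z_b$, with $z_b\to0$ as $b\to0$. Consider its blocks on $[-t,z_b]$ and $[z_b,\infty)$.

On $[-t,t]$ we have $\varphi_b\to\sinh$ in $C^1$. For $y>t$, formula (4) gives

$$p(y)=w(t)\,\frac{\sinh t}b\,\exp\Big(-\frac{y^2-t^2}2-\frac{(y-t)\sinh^2t}b\Big).$$

This part collapses to an atom at $t$ of mass $\operatorname{sech}t/\sinh t$. So the two blocks converge, together with their first two moments, to those of Example 5. For small $b$ we can therefore mix the normalized blocks, with weights tending to $1/2$, to obtain mean zero. By Lemma 4 the mixture lies in $\mathcal P_0$.

Evaluate $Q$ under this mixture, reading derivatives as zero at the atom $-t$. Equality in (5) gives $Q(\varphi_b,\varphi_b)=0$. The identity $S'\psi'-S\psi=-y$ holds almost surely, so $Q(S,\psi)=0$. By (7),

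$$\mathbb P(|X|\ge t)\cosh^2t-1=b^2Q(\psi,\psi).$$

The upper bound in (9) gives

$$\liminf_{b\to0}Q(\psi,\psi)\ge-\tanh^2t+\operatorname{sech}^2t\;\frac{\frac12-t^2}{\sinh^2t}=\frac{\frac12-t^2-\sinh^4t}{\sinh^2t\,\cosh^2t}.$$

This is positive, because $t^2+\sinh^4t<0.48$ for $t\le0.58$. Hence $h(t)>\operatorname{sech}^2t$ on $(0,0.58]$.

### 3.2 One-sided deviations

A chance constraint involves only the upper tail. One special function describes this problem for all tolerances.

**Lemma 9.** There is a smooth increasing bijection $\theta:\mathbb R\to\mathbb R$ such that

$$\theta'(y)^2=\theta(y)^2+y,\qquad\theta'>0,\tag{10}$$

and such that $\theta<0$ and $\theta'\le1$ on $(-\infty,0]$.

*Proof.* Solve $\theta_n'=\sqrt{\theta_n^2+y}$ forward from $\theta_n(-n)=-\sqrt{n+1}$. The radicand $R=\theta_n^2+y$ starts at $1$ and satisfies $R'=1+2\theta_n\sqrt R$. While $y\le0$ and $0<R\le1$, we have $-\sqrt{1-y}\le\theta_n<0$. In this region $R'\le-1$ when $R=1$. Also $R'\ge1/2$ when $y\ge-k-1$ and $R\le1/(16(k+2))$.

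Thus the solution reaches $y=0$ with $0<R\le1$ throughout, and $R\ge1/(16(k+2))$ on $[-k,0]$ for all integers $n>k$. The Arzelà–Ascoli theorem gives a limit solution on $(-\infty,0]$ with $\theta<0$ and $0<\theta'\le1$.

For $y>0$ the radicand is positive and the equation has linear growth in $\theta$, so the solution extends to $\mathbb R$. It is onto because $\theta\le-\sqrt{-y}$ for $y\le0$ and $\theta'\ge\sqrt y$ for $y\ge0$. ∎

Fix such a function and let $y_0$ be its zero. Differentiating (10) gives

$$\theta''=\theta+\frac1{2\theta'}.\tag{11}$$

**Theorem 10.** For every $\epsilon\in(0,1)$,

$$m(\epsilon)=\max_{y\in\mathbb R}\big[y-\epsilon\,\theta'(y)^2\big].\tag{12}$$

The maximizer is the unique $q>y_0$ with $1+2\theta(q)\theta'(q)=1/\epsilon$. Some law in $\mathcal P_0$, satisfying (2) with $C=1$, has an atom of mass $\epsilon$ at $m(\epsilon)$. As $\epsilon\to0$,

$$m(\epsilon)=\frac12\ln\frac K\epsilon+o(1),\qquad K=\frac8e\Big(\int_0^\infty\frac{e^{-y}}{\theta'(y)}\,dy\Big)^{-2}.$$

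*Proof.* The bracket in (12) has derivative $1-\epsilon(1+2\theta\theta')$. The product $\theta\theta'$ is negative before $y_0$ and increases from $0$ to $\infty$ after it. This identifies the maximizer. The maximum $M(\epsilon)$ is finite and convex in $\epsilon$, hence continuous on $(0,1)$.

Let $X$ be regular with $a=\mathbb P(X\ge t)\ge\epsilon$. The function $u_s(y)=\theta(\min(y,t)+s)$ is Lipschitz. Its mean varies continuously from $-\infty$ to $\infty$ with $s$, so we can choose $s$ with $\mathbb Eu_s=0$. By (3) and (10),

$$0\le Q(u_s,u_s)=\mathbb E\min(X,t)+s-a\,\theta'(t+s)^2\le s-\epsilon\,\theta'(t+s)^2.$$

Adding $t$ gives $t\le M(\epsilon)$. For general $X\in\mathcal P_0$, apply this to $X_\eta$ with slightly smaller $t$ and $\epsilon$, and use the continuity of $M$.

Conversely, add the blocks generated by $\theta$ on $(-\infty,y_0]$ and $[y_0,q]$. For $y\le0$ we have $|\theta|/\theta'\ge\sqrt{|y|}$, so $w(y)=O(\exp(-\frac23|y|^{3/2}))$. By (11), $(2w\theta')'=p$. The density therefore has finite moments and total mass $2w(q)\theta'(q)$, while the atom has mass $w(q)/\theta(q)$. After normalization, the atom has mass $1/(1+2\theta(q)\theta'(q))=\epsilon$.

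If $Y$ has this normalized law, then (10) and equality in (5) give

$$\mathbb EY=\mathbb E[\theta'(Y)^2-\theta(Y)^2]=\epsilon\,\theta'(q)^2.$$

Thus $Y-\mathbb EY$ has its atom at $M(\epsilon)$, and Lemma 4 completes the proof of (12).

Finally, $\theta(0)+\theta'(0)=0$, and (11) gives $(e^{-y}(\theta+\theta'))'=e^{-y}/(2\theta')$. Also $\theta'-\theta=y/(\theta+\theta')$ for $y>0$. Hence $\theta\sim\theta'\sim Ae^y$ as $y\to\infty$, where $A=\frac14\int_0^\infty e^{-y}/\theta'(y)\,dy$. It follows that $1/\epsilon\sim2A^2e^{2q}$ and $m(\epsilon)=q-\frac12+o(1)$. This gives the expansion with $K=1/(2eA^2)$. ∎

Approximate integration of (10) gives $K\approx2.5$. No proof depends on this value.

**Corollary 11.** Fix $C,\rho$ and $\epsilon$. Feasibility for $\mathrm{ECP}(r)$ implies feasibility for CCP in all instances satisfying Assumption 1 if and only if $r\ge\rho\sqrt C\,m(\epsilon)$.

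*Proof.* Normalize $C=\rho=1$. Let $r\ge m(\epsilon)$, let $x$ be feasible for $\mathrm{ECP}(r)$, and put $X=g(x,\delta)-\mathbb Eg(x,\delta)$. If $\mathbb P(g(x,\delta)>0)>\epsilon$, then $\mathbb P(X\ge t)\ge\epsilon$ for some $t>r$. This contradicts the definition of $m$.

If $r<m(\epsilon)$, continuity gives $\epsilon'>\epsilon$ with $r<m(\epsilon')$. Let $\delta$ have the extremal law for $\epsilon'$, and take $g(x,\delta)=\delta-x$, $J(x)=x$ and $\mathcal X=[r-1,m(\epsilon')]$. The optimizer of $\mathrm{ECP}(r)$ is $x=r$, and it violates the constraint with probability at least $\epsilon'$. ∎

## 4. WORST-CASE EXPECTATIONS

### 4.1 Exponential moments

A similar corrector gives a second closed formula.

**Theorem 12.** For $0<\lambda<2$,

$$\max_{X\in\mathcal P_0}\mathbb E\cosh(\lambda X)=\frac{4+\lambda^2}{4-\lambda^2}.$$

The maximum is attained by the density proportional to $\cosh(\lambda y/2)^{-1-4/\lambda^2}$.

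*Proof.* Put $\kappa=\lambda/2$ and now let $S(y)=\sinh\kappa y$. Its blocks on the two half-lines have $w=\cosh(\kappa y)^{-1/\kappa^2}$ and $p=w/S'$. Define

$$\psi(y)=\frac1{w(y)}\int_y^\infty s\,p(s)\,ds.$$

This function is even and positive. The identity $(w\psi)'=-yp$ gives $S'\psi'-S\psi=-y$.

We claim that $|\psi'|\le\psi$. Let $y>0$. Since $w(y)=\int_y^\infty Sp$ and $s/S(s)$ decreases, we have $\psi(y)\le y/S(y)$. Hence $\psi'(y)\le0$.

For the other side, put $\chi=y/(S+S')$. On $(0,\infty)$ we have $S''\le S$, so $\chi'\ge-\chi$. Therefore

$$(w\chi)'=p\,(S'\chi'-S\chi)\ge-yp=(w\psi)'.$$

Both $w\chi$ and $w\psi$ vanish at infinity, so $\chi\le\psi$. This gives $S'\psi'=S\psi-y\ge-S'\psi$ and proves the claim. In particular, $\psi$ and $\psi'$ are bounded.

By Fatou's lemma it suffices to treat regular $X$. Corollary 7 makes $S$ and $S'$ square integrable. We have $Q(S,\psi)=-\mathbb EX=0$ and $Q(\psi,\psi)\le0$. Choosing $b$ with $\mathbb E(S+b\psi)=0$, we obtain from (3)

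$$0\le Q(S,S)=\tfrac12\big[1+\kappa^2-(1-\kappa^2)\,\mathbb E\cosh(\lambda X)\big].$$

This is the upper bound. For the normalized density $p$, both sides of (5) with $u=S$ are finite because $\kappa<1$. Their equality gives $Q(S,S)=0$. ∎

### 4.2 General losses

In classical moment problems, a worst-case expectation is certified by a pointwise inequality (Isii (1962)). That duality does not apply directly here, since variance is not linear in the law. Fixing a node restores linearity. The next lemma is a form of the known decomposition of a Poincaré inequality on the line into two Hardy inequalities (see Miclo (2008)).

**Lemma 13.** For each regular law there is $z\in\mathbb R$ such that $Q(u,u)\ge0$ for all bounded Lipschitz $u$ with $u(z)=0$.

*Proof.* Call a compactly supported Lipschitz function *bad* if $Q(u,u)<0$. Let $Z_+$ be the set of $z$ for which a bad function is supported in $[z,\infty)$. Define $Z_-$ in the same way with $(-\infty,z]$.

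Small translates of a bad function are bad, so both sets are open. They are disjoint: two bad functions on opposite sides of $z$ would have a non-trivial combination with mean zero and negative $Q$, contrary to (3). By compactness of the supports, if one set is non-empty then so is the other. Since $\mathbb R$ is connected, some $z$ lies in neither.

Given $u$ with $u(z)=0$, split it at $z$ and approximate each half using cutoff functions whose slopes tend to zero. ∎

For a continuous function $F$ and $z,\beta\in\mathbb R$, consider the initial value problem

$$\varphi'(y)=\sqrt{\varphi(y)^2+c+\beta y-F(y)},\qquad\varphi(z)=0.\tag{13}$$

Let $c_F(z,\beta)$ be the infimum of those $c$ for which (13) has a solution on all of $\mathbb R$ with positive radicand.

**Theorem 14.** Let $F$ be continuous with $|F(y)|=O(e^{\lambda|y|})$ for some $\lambda<2$. Then

$$\sup_{X\in\mathcal P_0}\mathbb EF(X)=\sup_{z\in\mathbb R}\ \inf_{\beta\in\mathbb R}\ c_F(z,\beta).$$

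*Proof.* We first prove "$\le$". By Corollary 7 and dominated convergence, we may assume that $X$ is regular. Take $z$ from Lemma 13, and suppose that (13) has a global solution $\varphi$ for some $\beta$ and $c$. For $n>|z|$, let $\varphi_n$ equal $\varphi$ on $[-n,n]$, extended continuously by constants. Then

$$0\le Q(\varphi_n,\varphi_n)\le\mathbb E\big[(c+\beta X-F(X))\,\mathbf 1_{|X|<n}\big].$$

Letting $n\to\infty$ gives $\mathbb EF(X)\le c$, as required.

For "$\ge$", fix $z$. Let $\mathcal B_z\subset\mathcal P$ be the convex hull of $\Delta_z$ and the normalized, compactly supported blocks with node $z$. We claim that

$$\sup_{X\in\mathcal B_z}\mathbb E[F(X)-\beta X]\ge c_F(z,\beta).\tag{14}$$

Take $c<c_F(z,\beta)$. If $F(z)-\beta z\ge c$, then $\Delta_z$ already gives a value of at least $c$. Otherwise (13) has a local solution with positive radicand, and its maximal interval has a finite endpoint $q$. Linear growth excludes blow-up, so $\varphi'(y)\to0$ as $y\to q$.

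For $q'$ strictly between $z$ and $q$, take the normalized block of $\varphi$ that ends at $q'$, and let $a\le1$ be the mass of its atom. Equation (13) and equality in (5) give

$$\mathbb E[F(X)-\beta X]-c=\mathbb E[\varphi(X)^2-\varphi'(X)^2]=-a\,\varphi'(q')^2.$$

The right side tends to zero as $q'\to q$, which proves (14).

Applying (5) to $u(y)=y-z$ shows that $|\mathbb EX-z|\le1$ on $\mathcal B_z$. By Corollary 7, the closure $D$ of $\{(\mathbb EX,\mathbb EF(X)):X\in\mathcal B_z\}$ is then a compact convex subset of $\mathbb R^2$. Put $v=\inf_\beta c_F(z,\beta)$, and assume $v>-\infty$. By (14) and the minimax theorem,

$$v\le\inf_\beta\max_{(d_1,d_2)\in D}(d_2-\beta d_1)=\max\{d_2:(0,d_2)\in D\}.$$

So there are $X_n\in\mathcal B_z$ with $\mathbb EX_n\to0$ and $\lim\mathbb EF(X_n)\ge v$. The variables $X_n-\mathbb EX_n$ lie in $\mathcal P_0$. Their uniform tail bound and the local uniform continuity of $F$ give $\mathbb EF(X_n-\mathbb EX_n)-\mathbb EF(X_n)\to0$. Hence the supremum over $\mathcal P_0$ is at least $v$. ∎

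The choices $F(y)=|y|^k$, $F(y)=e^{\lambda y}$ with $|\lambda|<2$, and $F(y)=\max(y-t,0)$ give the optimal central moments, Laplace transform and expected size of a constraint violation. Each is reduced to a two-parameter optimization over the scalar equation (13).

## 5. CASE STUDY: A LINEAR SYSTEM WITH NON-GAUSSIAN NOISE

The control problem of Soudjani and Majumdar (2018) has the constraint function

$$g(u,\delta)=\|\bar Ax_0+\bar Bu+\bar F\delta\|_2-R,$$

where $u$ is the input sequence and $R$ is the radius of the safe set. Suppose that the noise coordinates are independent and are known only to have Poincaré constant at most $C$. By the product property, Assumption 1 holds with the same $C$ and with $\rho=\|\bar F\|_2$.

The table lists the resulting margins in units of $\rho\sqrt C$. Its last row comes from approximate integration of (10).

| Bound | $\epsilon=0.05$ | $\epsilon=0.01$ | $\epsilon=0.001$ |
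|---|---|---|---|
| Two-sided, inequality (1) | 3.47 | 4.61 | 6.24 |
| Two-sided, $6e^{-2t}$ | 2.39 | 3.20 | 4.35 |
| **Two-sided, exact:** $\operatorname{arcosh}(\epsilon^{-1/2})$ | **2.18** | **2.99** | **4.15** |
| One-sided, $3e^{-2t}$ | 2.05 | 2.85 | 4.00 |
| **One-sided, exact:** $m(\epsilon)$ | **1.91** | **2.75** | **3.91** |

At $\epsilon=0.05$, the exact one-sided margin is about 45% smaller than the margin from (1). By Corollary 11, any further reduction must use information beyond $C$ and $\rho$, such as the particular noise law or the particular form of $g$.

## 6. CONCLUSION

Given only a Poincaré constant and a Lipschitz constant, we determined the smallest safe margin for a chance constraint at every tolerance. In normalized units, the worst two-sided deviation probability is $\operatorname{sech}^2t$ for $t\ge1/\sqrt2$, and the bound $6.8e^{-\sqrt2t}$ improves to $4e^{-2t}$ for all $t>0$. The closed formula fails for $t\le0.58$, and we have not determined where in the remaining interval it begins to hold. Our results concern the passage from a chance constraint to an expectation constraint. We make no claim about the number of samples needed to approximate that expectation.
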